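\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\title[Exact error rates via quasi-stationary distributions]{Localization and Exact Error Rates for Community Detection via Quasi-Stationary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hv}{\mathcal{H}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\bl}{\bar{\lambda}}
\newcommand{\bh}{\bar{h}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

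\begin{abstract}
Quasi-stationary distributions (QSDs) of absorbed random walks give a spectral method for semi-supervised community detection. In the balanced block model with edge probabilities $a\log n/n$ and $b\log n/n$, Fraiman and Nisenzon bounded its error rate by $n^{-I+o(1)}+o(1/n)$ when $a+b>4$, where $I=(\sqrt a-\sqrt b)^2/2$. We find the exact exponent of their estimator for all $a>b>0$, outside a discrete set of revealed fractions. At mean degree $(\log n)/k$, for an explicit integer $k$, the QSD localizes and the error jumps from $0$ to $1$. We also show that $I$ is not the optimal exponent in their model. The optimum is $\max\{I,2I-1\}$, and throughout the connected regime it is reached by cutting their score at its median. Finally, a QSD with restarts does not localize. It attains the minimax exponent at every diverging degree $o(\sqrt n)$. After one vote it attains the minimax error up to a factor $1+o(1)$, outside a window of degrees of bounded width.
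\end{abstract}

\maketitle

\section{Introduction}

The goal of community detection is to split the nodes of a network into groups that explain its edges. The standard test case is the stochastic block model (SBM) \cite{HLL}. In its balanced form, $n$ nodes are divided into two halves, and two nodes are joined with probability $p$ if they lie in the same half and $q<p$ otherwise. In the partially labeled model (PL--SBM), a fraction $\delta$ of each half is revealed.

Fraiman and Nisenzon \cite{FN} use the revealed nodes as absorbing states. A random walk conditioned to avoid the revealed nodes of one community spends less time in that community. The difference of the two resulting quasi-stationary distributions (QSDs) is therefore a natural score, and correcting it by a vote of the revealed neighbors gives their mixed estimator $\hs_M$. For $p=a\log n/n$, $q=b\log n/n$ and $a+b>4$, their main theorem \cite[Theorem 4]{FN} bounds the expected error rate by
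\begin{equation}\label{eq:FN}
\E\, r(\hs_M)\le n^{-(1+o(1))I}+o(n^{-1}),\qquad I=(\sqrt a-\sqrt b)^2/2 .
\end{equation}

In this paper we replace \eqref{eq:FN} by an equality that needs no lower bound on $a+b$. We then modify the method so that its error is polynomially smaller than $n^{-I}$ when $I>1$, and so that it remains optimal on sparse graphs.

\subsection{Related results}
The exact recovery threshold $I=1$ is due to Abbe, Bandeira and Hall \cite{ABH} and to Mossel, Neeman and Sly \cite{MNS}, and both papers finish their algorithms with a majority vote. When the community sizes may vary, Zhang and Zhou \cite{ZZ} found the minimax exponent, and Gao, Ma, Zhang and Zhou \cite{GMZZ} attained it efficiently. For spectral methods, sharp results come from the leave-one-out analysis of Abbe, Fan, Wang and Zhong \cite{AFWZ}. This was extended to Laplacians by Deng, Ling and Strohmer \cite{DLS} and to sparse graphs by Zhang \cite{Zhang}.

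The strongest bounds we know on the expected error rate are those of Zhou and Li \cite{ZL} and Zhou \cite{Zhou}. They hold for general block models, and are within a constant factor of the error of an oracle that tests one node given the other labels. This oracle does not use the community sizes. Liu, Wang and Yue \cite[Remark 4.2]{LWY} point out that the usual lower bound does not apply when the sizes are prescribed, as they are in the PL--SBM. It is well known that balanced estimators make their errors in pairs. This underlies the union bound in \cite{ABH}, and the exponent found by Zhao, Sima and Huang \cite{ZSH} for the probability that exact recovery fails. Projection onto balanced partitions is used in \cite{WLZS}.

On sparse graphs, Zhang and Rohe \cite{ZR} explained how dangling trees mislead normalized spectral clustering, and why the regularization of \cite{ACBL} helps. Our traps are of the same kind. Our restarts are a variant of this regularization and of PageRank, which is analyzed on a directed SBM in \cite{BDO}. At bounded degree with side information, Mossel and Xu \cite{MX} proved that belief propagation is optimal in several regimes. Error bounds for QSDs at bounded degree were left open in \cite{FN}.

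\subsection{Our contributions}
Theorem \ref{th:simple} gives the exact exponent of the estimator of \cite{FN}:
\[
\E\, r(\hs_M)=n^{-\min\{I,J\}+o(1)},\qquad J=\bigl(k(a+b)/2-1\bigr)_+ .
\]
Here $k$ is the length of the shortest dangling path that holds the walk longer than the bulk of the graph does. At mean degree $(\log n)/k$ and below, the estimator misclassifies almost every node. Cutting the same score at its median replaces $I$ by $\max\{I,2I-1\}$. In particular, the lower bound \cite[Theorem 1]{FN} is false for $I>1$.

Theorem \ref{th:lower} gives the correct lower bound, with its leading constant. Theorem \ref{th:restart} shows that a QSD with restarts matches it for arbitrarily slowly growing degrees: in exponent with a single step, and in the constant after one vote. In this model, that improves the guarantees of \cite{ZL,Zhou} from a constant factor to $1+o(1)$ when $I<1$, and by an unbounded factor when $I\ge1$. It also gives QSD error bounds at large constant degree.

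Section \ref{sec:main} states the theorems and derives them from lemmas, which are proved in Section \ref{sec:proofs}. Section \ref{sec:disc} lists what remains open.

\section{Main Results}\label{sec:main}

\subsection{Setup and Notation}
Fix $a>b>0$ and $\delta\in(0,1)$. Let
\[
p=aL/n,\qquad q=bL/n,\qquad L=L_n\to\infty,\qquad L=o(\sqrt n).
\]
The setting of \cite{FN} is $L=\log n$. The letter $C$ denotes positive constants that do not depend on $n$, and inequalities are asserted for large $n$.

\begin{definition}[PL--SBM]
A map $\sigma:\V=[n]\to\{\pm1\}$ defines communities $\C_\pm$ of size $n/2$. The revealed sets $\R_\pm\subset\C_\pm$ have size $\delta n/2$, and $\ell=\one_{\R_+}-\one_{\R_-}$. For $i\in\{+,-\}$ put $\V_i=\V\setminus\R_i$ and $\U_i=\C_i\setminus\R_i$, and let $\U=\U_+\cup\U_-$ and $m=|\U_i|=(1-\delta)n/2$. Distinct nodes are joined independently, with probability $p$ within a community and $q$ across.

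An estimator $\hs$ sees the adjacency matrix $A$, the labels $\ell$ and the parameters, and may be randomized. Its error rate $r(\hs)$ is the fraction of $\U$ on which $\hs\ne\sigma$. The minimax error is $\mathfrak R=\inf_{\hs}\max_{\sigma,\ell}\E\, r(\hs)$.
\end{definition}

Let $d=A\one$ be the degrees and $D=\operatorname{diag}(d)$. Let $\bar A=\E A+p\,\mathrm{Id}$, which has rank two and row sums $cL$, where $c=(a+b)/2>I$. For a matrix $N$ and a set $F$, we write $N_F$ for the principal submatrix on $F$, padded with zeros when convenient. The \emph{margin} of a node is $X(u)=\sigma(u)(A\sigma)(u)$. Put
\begin{gather*}
\theta=\tfrac12\log\frac ab,\qquad
\kappa=\frac{\sqrt a+\sqrt b}{2(\sqrt a-\sqrt b)},\qquad
s^2=\sqrt{ab}\,L,\qquad
\varphi=\frac{e^{-IL}}{\sqrt{2\pi}\,s},\qquad \Lambda=m\varphi,\\
\chi(x)=\one_{x<0}+\tfrac12\one_{x=0},\qquad
G(t)=\int_{-t}^te^{-x^2/s^2}\,dx,\qquad t_*=\theta^{-1}\log(1/\Lambda).
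\end{gather*}
Asymptotically, $\Lambda$ is the expected number of nodes of $\U_+$ with margin zero. Since $G$ is increasing and concave on $[0,\infty)$ with $G(0)=0$, we have $G(t)\sim G(t')$ whenever $t\sim t'$.

\begin{definition}[Walks and QSDs]
From a node $u$, the walk moves to each neighbor with probability $1/w(u)$. With the remaining probability it jumps to a uniform node of $\V$.
\begin{itemize}
\item The \emph{simple walk} has $w=d$ and $\bar w=cL$. As in the experiments of \cite{FN}, it is run on the largest component.
\item The \emph{restart walk} has $w=4d+L$ and $\bar w=(4c+1)L$.
\end{itemize}
Let $P$ be the transition matrix. The QSD $\mu_i$ is a probability vector that is a left eigenvector of $P_{\V_i}$ for its Perron eigenvalue. It is extended to $\V$ by zero.
\end{definition}

\begin{definition}[Mean-field eigenvector]
Let $a'=a+\bar w/L-c$ and $b'=b+\bar w/L-c$. Let $\rho>1$ be the positive root of $b'\rho^2-\delta a'\rho-(1-\delta)b'=0$, and put
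\begin{gather*}
\bh_i=\one_{\U_i}+\rho\one_{\C_{-i}},\qquad
\bl=\frac{(1-\delta)a'+\rho b'}{a'+b'},\\
\nu=(\bar w-cL)\|\bh_i\|_1/n,\qquad Z=\bl\bar w\|\bh_i\|_1 .
\end{gather*}
\end{definition}

Direct substitution gives $1/2<\bl<1$ and
\begin{equation}\label{eq:mf}
\bl\bar w\,\bh_i=\bar A\bh_i+\nu\ \text{ on }\V_i,
\qquad \bh_--\bh_+=(\rho-1)\sigma+\ell .
\end{equation}

\begin{definition}[Estimators]
The \emph{balanced cut} of a score on $\U$ labels the $m$ highest nodes $+1$ and the others $-1$. The mixed score is
\[
M=Z(\mu_--\mu_+)-A\ell .
\]
Let $\hs_M$ be its sign and $\hs_B$ its balanced cut. Let $z$ equal $\hs_M$ on $\U$ and $\ell$ elsewhere. Then $\hs_T$ is the balanced cut of the vote $T=Az+\xi$, where the $\xi(u)$ are independent and uniform on $(-\frac12,\frac12)$.
\end{definition}

For the simple walk, $\hs_M$ is the estimator of \cite[Definition 9]{FN}.\footnote{In their notation, $Z=\bar c\gamma n\log n$ with $\bar c=\|\bar A_i\bar\pi_i\|_1/(\sqrt n\log n)$. The closed form printed there for $\bar c$ omits a factor $1/\gamma$.} Ties and non-unique choices are resolved at random, symmetrically in the nodes and in the two communities. The estimators are then equivariant in distribution, and their expected errors do not depend on $(\sigma,\ell)$.

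The balanced cut of a score $Y$ misclassifies equally many nodes of $\U_+$ and $\U_-$. If its error rate is $r$, these nodes can be matched into $mr$ disjoint \emph{error pairs} $(u,v)\in\U_+\times\U_-$, each with $Y(u)\le Y(v)$.

\subsection{Minimax bound under exact balance}
Define
\[
\mathfrak r=\begin{cases}\kappa\varphi&\text{if }\Lambda\to\infty,\\
\kappa\varphi\Lambda\, G(t_*)&\text{if }\Lambda\to0.\end{cases}
\]

\begin{theorem}\label{th:lower}
If $\Lambda\to0$ or $\Lambda\to\infty$, then $\mathfrak R\ge(1-o(1))\mathfrak r$. If $\Lambda$ is bounded away from zero, then $\mathfrak R\ge\varphi/C$. In all cases,
\[
\mathfrak R\ge e^{-o(L)}\min\{e^{-IL},ne^{-2IL}\}.
\]
\end{theorem}

\begin{proof}
Fix $\ell$ and $u\in\U$, and draw $\sigma$ uniformly among the balanced maps that agree with $\ell$. It suffices to bound $\Pb(\hs(u)\ne\sigma(u))$ from below.

For $v\in\U\setminus\{u\}$, let $X^\circ$ denote margins computed without counting $u$ or $v$ as neighbors. Exchanging two opposite labels at $u$ and $v$ negates $X^\circ(u)$ and $X^\circ(v)$, and fixes every other $X^\circ(x)$. Given $\sigma$, the variables $A(u,v)$, $X^\circ(u)$, $X^\circ(v)$ and the family $(X^\circ(x))_{x\ne u,v}$ are independent.

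We will define events $B_v\subset\{\sigma(v)\ne\sigma(u),\,A(u,v)=0\}$ that are invariant under this exchange. If at most $K$ of them can occur together, Lemma \ref{lem:swap} gives
\begin{equation}\label{eq:switch}
K\,\Pb(\hs(u)\ne\sigma(u))\ge\sum_v\E\bigl[\one_{B_v}\,\chi(X^\circ(u)+X^\circ(v))\bigr].
\end{equation}
Given $\sigma$, there are $m$ nodes $v$ with $\sigma(v)\neq\sigma(u)$.

\emph{Case $\Lambda\to0$.} Let $t=t_*-\sqrt{t_*}$. In $B_v$ we require that $|X^\circ(u)|,|X^\circ(v)|\le t$, and that $X^\circ(x)>t+2$ for all other $x\in\U$. Those $x$ then have $X(x)>t$, so the events are disjoint and $K=1$. By Lemma \ref{lem:bin}(a), the last requirement fails with probability at most $C\Lambda e^{\theta t}=o(1)$. By Lemma \ref{lem:bin}(c), the right side of \eqref{eq:switch} is asymptotic to $m\kappa\varphi^2G(t)\sim\mathfrak r$.

\emph{Case $\Lambda$ bounded away from zero.} For a number $n_0$ chosen below, we require in $B_v$ that
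\begin{enumerate}
\item[(i)] $X^\circ(v)=0$;
\item[(ii)] each of $\U_\pm\setminus\{u,v\}$ has at most $n_0$ nodes with $X^\circ=0$;
\item[(iii)] every neighbor $x$ of $v$ has $X^\circ(x)>1$.
\end{enumerate}
Suppose that $B_v$ and $B_{v'}$ both occur. The margin of $v'$ without $u$ and $v$ is $-A(v,v')$. By (iii) it must be zero, so $v'$ is counted in (ii). Hence we may take $K=n_0+1$. By Lemmas \ref{lem:bin}(b) and \ref{lem:nbr}(b), the right side of \eqref{eq:switch} is at least $m\kappa\varphi^2(\Pb(\text{(ii)})-o(1))$.

Each count in (ii) has mean $(1+o(1))\Lambda$. Taking $n_0=5\Lambda$ and using Markov's inequality gives $\mathfrak R\ge\varphi/C$. Conditioning on the edge between two nodes shows that both are counted with probability $(1+o(1))\varphi^2$. So the counts have variance $O(\Lambda)+o(\Lambda^2)$. If $\Lambda\to\infty$, then (ii) holds with probability $1-o(1)$ for $n_0=(1+\eps)\Lambda$ and any fixed $\eps>0$. This gives $\mathfrak R\ge(1-o(1))\kappa\varphi$.

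The last assertion follows by passing to subsequences.
\end{proof}

\subsection{Performance of QSD methods}
Call $u\in\U$ \emph{off} if
\[
\bigl|M(u)/(\rho-1)-(A\sigma)(u)\bigr|>\Delta:=C_0L/\log L ,
\]
where $C_0$ is a large constant supplied by Lemma \ref{lem:simple} or Lemma \ref{lem:restart}. Let $p_{\rm off}$ be the expected fraction of off nodes in $\U$.

We begin with the simple walk. In the bulk of the graph it survives at rate $\bl$ per step, and inside a dangling path with $j$ nodes it survives at rate $\cos(\pi/2j)$. With $\bl$ computed for the simple walk, define
\[
k=\min\{j\ge1:\cos(\pi/2j)>\bl\}\ge2,\qquad
\beta=\cos\frac{\pi}{2(k-1)},\qquad J=(kc-1)_+ .
\]
Always $\beta\le\bl$. We call $\delta$ \emph{nonresonant} if $\beta<\bl$. As a function of $\delta$, the Perron eigenvalue $\bl$ decreases strictly from $1$. So for given $a,b$, the excluded values of $\delta$ form a sequence tending to $0$.

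\begin{theorem}\label{th:simple}
Consider the simple walk.
\begin{enumerate}
\item[(a)] If $L=\log n$ and $\delta$ is nonresonant, then, with $I^*=\max\{I,2I-1\}$,
\[
\E\, r(\hs_M)=n^{-\min\{I,J\}+o(1)},\qquad
\E\, r(\hs_B)=n^{-\min\{I^*,J\}+o(1)} .
\]
\item[(b)] If the mean degree satisfies $cL\le(\log n)/k$, then $\E\, r(\hs_M)\to1$ and $\E\, r(\hs_B)\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:loc}, both error rates are $1-o(1)$ with probability at least $(1-o(1))\zeta/(1+\zeta)$, where $\zeta\asymp nL^ke^{-kcL}$. In (b) we have $\zeta\to\infty$, which proves the claim. In (a) it follows that both expected errors are at least $n^{-J-o(1)}$.

For any $\eps>0$, Lemma \ref{lem:simple} gives $p_{\rm off}\le n^{-J+\eps}+n^{-2c}$, and $2c>I^*$. Lemma \ref{lem:rate} now gives both upper bounds. When $J>I$, it also gives $\E\, r(\hs_M)\ge n^{-I-o(1)}$. Finally, $\E\, r(\hs_B)\ge n^{-I^*-o(1)}$ by Theorem \ref{th:lower}.
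\end{proof}

\begin{remark}
For nonresonant $\delta$, the rate $n^{-I+o(1)}$ therefore holds for $\hs_M$ if and only if $kc\ge1+I$. Since $k\ge2$, we have $J\ge I^*$ whenever $\sqrt a+\sqrt b\ge\sqrt2$, which includes the whole connected regime $a+b\ge2$. As $\delta\to0$ we have $1-\bl\sim\delta/2$ and $k\sim\pi/(2\sqrt\delta)$. Revealing more labels lowers $k$, and so can turn a consistent estimator into one that is almost always wrong.
\end{remark}

\begin{remark}
Theorem 1 of \cite{FN} asserts that equivariant estimators have error at least $n^{-(1+o(1))I}$. Its proof reveals all labels but one, and under exact balance this determines the remaining label. Theorem \ref{th:lower} shows that the assertion is true for $I\le1$. For $I>1$, the estimator $\hs_B$ contradicts it.
\end{remark}

Restarts remove the exponent $J$, together with every condition on $a$, $b$ and $\delta$.

\begin{theorem}\label{th:restart}
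Consider the restart walk, with any $L\to\infty$ such that $L=o(\sqrt n)$.
\begin{enumerate}
\item[(a)] $\E\, r(\hs_M)=e^{-IL+o(L)}$ and $\E\, r(\hs_B)=e^{o(L)}\min\{e^{-IL},ne^{-2IL}\}$.
\item[(b)] If $\Lambda\to0$ or $\Lambda\to\infty$, then $\E\, r(\hs_T)\sim\mathfrak R\sim\mathfrak r$. If $\Lambda\asymp1$, then $\E\, r(\hs_T)\asymp\mathfrak R\asymp\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:restart}, each node is off with probability at most $Ce^{-5IL}$. Part (a) follows from Lemma \ref{lem:rate} and Theorem \ref{th:lower}. For (b), only the upper bounds remain.

Call $v$ \emph{weak} if $X(v)\le IL/(2\theta)$. A node that is neither off nor weak has $z(v)=\sigma(v)$. Call $u\in\U$ \emph{spoiled} if it has an off neighbor or at least five weak neighbors. By Cauchy--Schwarz, $\E[d(v)\one_{v\text{ off}}]\le CLe^{-5IL/2}$. Together with Lemma \ref{lem:nbr}(a), this shows that the expected number of spoiled nodes is $o(m\varphi^2)$. An unspoiled node satisfies
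\begin{equation}\label{eq:vote}
\begin{gathered}
|\sigma(u)T(u)-X(u)|<9,\\
\sigma(u)T(u)=X(u)+\sigma(u)\xi(u)\quad\text{if $u$ has no weak neighbor}.
\end{gathered}
\end{equation}

\emph{Case $\Lambda\to0$.} We count error pairs. By Lemma \ref{lem:bin}(a), the expected number that contain a spoiled node or a node with $X<-t_*$ is $O(\Lambda^2)$. This is $o(m\mathfrak r)$, because $m\mathfrak r=\kappa\Lambda^2G(t_*)$ and $G(t_*)\to\infty$.

Any other error pair has $X(u)+X(v)\le18$ by \eqref{eq:vote}. Its margins without the edge $uv$ therefore satisfy
\[
X^\circ(u)+X^\circ(v)\le20,\qquad |X^\circ(u)|,|X^\circ(v)|\le t:=t_*+19 .
\]
For a fixed pair this event has probability $O(\varphi^2G(t))$ by Lemma \ref{lem:bin}(c). By Lemma \ref{lem:nbr}(b), the part of it on which $u,v$ are adjacent or have a weak neighbor has probability $o(\varphi^2G(t))$. On the rest, an error pair must satisfy
\[
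X^\circ(u)+X^\circ(v)+\xi(u)-\xi(v)\le0 .
\]
The variable $\xi(u)-\xi(v)$ is symmetric and continuous on $(-1,1)$. So, given the margins, this inequality has probability $\chi(X^\circ(u)+X^\circ(v))$. Summing Lemma \ref{lem:bin}(c) over the $m^2$ pairs gives $m\,\E\, r(\hs_T)\le(1+o(1))m\mathfrak r$.

\emph{Case $\Lambda$ bounded away from zero.} Let $E_i$ count the $u\in\U_i$ with $\sigma(u)T(u)<0$. Let $E_i^*$ count those with $X(u)+\sigma(u)\xi(u)<0$. If the balanced cut is made at a nonpositive level, its errors in $\U_+$ are counted by $E_+$. Otherwise its errors in $\U_-$ are counted by $E_-$. Thus $m\,r(\hs_T)\le\max(E_+,E_-)$.

By \eqref{eq:vote}, $E_i$ and $E_i^*$ differ only through spoiled nodes and through nodes that have $X\le9$ and a weak neighbor. So $\E|E_i-E_i^*|=o(\Lambda)$ by Lemmas \ref{lem:bin}(a) and \ref{lem:nbr}(b). Also $\E E_i^*\sim\kappa\Lambda$, which already gives $\E\, r(\hs_T)\le(2+o(1))\kappa\varphi$.

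Ignoring the edge between two nodes of $\U_i$ can only lower their margins, and makes the margins independent. Hence both are counted in $E_i^*$ with probability at most $(1+o(1))\kappa^2\varphi^2$, and $\operatorname{Var}E_i^*\le O(\Lambda)+o(\Lambda^2)$. If $\Lambda\to\infty$, we conclude that $\E\max(E_+,E_-)\sim\kappa\Lambda$.
\end{proof}

\begin{corollary}\label{cor}
For the restart walk and $L=\log n$,
\[
\E\, r(\hs_T)\sim\mathfrak R\sim
\begin{cases}
\dfrac{\kappa}{\sqrt{2\pi}\,(ab)^{1/4}}\,\dfrac{n^{-I}}{\sqrt{\log n}}, & I<1,\\[3mm]
\dfrac{(1-\delta)\kappa}{4\pi\theta\sqrt{ab}}\,\dfrac{\log\log n}{n\log n}, & I=1,\\[3mm]
\dfrac{(1-\delta)\kappa}{4\sqrt{\pi}\,(ab)^{1/4}}\,\dfrac{n^{1-2I}}{\sqrt{\log n}}, & I>1.
\end{cases}
\]
Moreover, for each $\eps>0$ there is $L_0$ such that, for every constant $L\ge L_0$ and all large $n$,
\[
\E\, r(\hs_M)\le e^{-(1-\eps)IL}\qquad\text{and}\qquad \E\, r(\hs_T)\le(1+\eps)\mathfrak R .
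\]
\end{corollary}

\begin{proof}
If $I<1$, then $\Lambda\to\infty$. If $I=1$, then $\Lambda\asymp(\log n)^{-1/2}$ and $G(t_*)\sim2t_*\sim\theta^{-1}\log\log n$. If $I>1$, then $t_*/s\to\infty$ and $G(t_*)\sim\sqrt\pi s$.

If the last assertion failed, there would be counterexamples with $L_j\to\infty$ and $n_j\ge e^{L_j^2}$. Along them $\Lambda\to\infty$, which contradicts Theorem \ref{th:restart}.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Exchanging two labels}

\begin{lemma}\label{lem:swap}
Fix $\ell$ and $u,v\in\U$, and let $\sigma$ be uniform given $\ell$. Let $B$ be a set of pairs $(\sigma,A)$ with $\sigma(u)\ne\sigma(v)$ and $A(u,v)=0$ that is invariant under exchanging $\sigma(u)$ and $\sigma(v)$. Then every estimator satisfies
\[
\Pb(B,\ \hs(u)\ne\sigma(u))\ge\E[\one_B\,\chi(X(u)+X(v))].
\]
\end{lemma}

\begin{proof}
Condition on the randomness of the estimator. The exchange splits $B$ into orbits of two outcomes with the same data. The estimator is wrong at $u$ on one outcome of each orbit, so the orbit contributes at least the smaller of its two probabilities.

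For balanced $\sigma$, the likelihood of $A$ is a strictly increasing function of the number of edges within communities. The exchange changes this number by $-X(u)-X(v)$, and it negates $X(u)+X(v)$. So the less likely outcome is the one with $X(u)+X(v)<0$, and the two are equally likely when the sum is zero.
\end{proof}

\subsection{Binomial differences}
A \emph{margin variable} is a difference of independent $\operatorname{Bin}(n_1,p)$ and $\operatorname{Bin}(n_2,q)$ variables with $n/2-O(1)\le n_1,n_2\le n/2$. A margin computed without a fixed, bounded set of nodes has this form.

\begin{lemma}\label{lem:bin}
Let $X,X'$ be independent margin variables.
\begin{enumerate}
\item[(a)] For all real $x$, $\Pb(X\le x)\le C\varphi e^{\theta x}$ and $\Pb(X+X'\le x)\le Ce^{-2IL+\theta x}$.
\item[(b)] $\Pb(X=0)\sim\varphi$ and $\E\chi(X)\sim\kappa\varphi$. If $x=o(L)$, then $\Pb(X<x)\ge e^{-IL-o(L)}$.
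\item[(c)] If $t\to\infty$ and $E=\{|X|,|X'|\le t\}$, then $\E[\one_E\,\chi(X+X')]\sim\kappa\varphi^2G(t)$ and $\Pb(E,\,X+X'\le20)\le C\varphi^2G(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For all $j$,
\[
\binom{n_1}{j}p^j(1-p)^{n_1-j}\le\frac{(n_1p)^je^{-n_1p}}{j!}\exp\Bigl(pj-\frac{j(j-1)}{2n_1}\Bigr),
\]
and the last exponent is at most $p+n_1p^2/2=o(1)$. So the binomial masses are at most $1+o(1)$ times those of $\operatorname{Poi}(aL/2)$, uniformly in $j$. The ratio is $1+o(1)$ for $j\le\sqrt L\,n^{1/4}$, since there $j^2=o(n)$. Larger $j$ have total mass $e^{-\omega(L)}$. The same holds for $q$.

We may therefore replace $X$ by $\operatorname{Poi}(aL/2)-\operatorname{Poi}(bL/2)$, and likewise $X'$. Expanding the convolution gives
\[
\Pb(X=j)=e^{-IL}e^{\theta j}g(j),
\]
where $g$ is the mass function of a difference of two independent $\operatorname{Poi}(s^2/2)$ variables. It is symmetric and log-concave, hence unimodal. By the local central limit theorem, $\sqrt{2\pi}\,s\,g(j)=e^{-j^2/2s^2}+o(1)$ uniformly in $j$. By Stirling's formula, $g(j)\ge e^{-o(L)}$ for $j=o(L)$. Since $\sum_j\chi(j)e^{\theta j}=\kappa$, summing geometric series gives (a) and (b).

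For (c), let $g_t=g\one_{[-t,t]}$. Then
\[
\Pb(E,\,X+X'=j)=e^{-2IL}e^{\theta j}(g_t*g_t)(j).
\]
We have $G(t)\asymp\min(t,s)\to\infty$ and $\norm{g_t}_1\le Cg(0)\min(t,s)$. The local limit theorem thus gives $\norm{g_t}_2^2\sim g(0)^2G(t)$. By symmetry,
\[
(g_t*g_t)(j)=\norm{g_t}_2^2-\tfrac12\norm{g_t-g_t(\cdot-j)}_2^2 .
\]
By unimodality, $\norm{g_t-g_t(\cdot-j)}_2\le\norm{g_t-g_t(\cdot-j)}_1\le2|j|g(0)$. So $(g_t*g_t)(j)/\norm{g_t}_2^2$ is at most $1$, and tends to $1$ for each fixed $j$. Dominated convergence completes the proof.
\end{proof}

Recall that $v$ is weak if $X(v)\le IL/(2\theta)$.

\begin{lemma}\label{lem:nbr}
\begin{enumerate}
\item[(a)] A given node has five or more weak neighbors with probability $o(\varphi^2)$.
\item[(b)] Let $F$ be a set of one or two nodes, and let $E$ be an event determined by the edges between $F$ and $\V\setminus F$. The probability that $E$ occurs and $F$ contains an edge or has a weak neighbor is at most $o(1)\Pb(E)+e^{-\omega(L)}$.
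\item[(c)] Let $F_u$ be a random set independent of the edges at $u$. For each $R$ there is $C$ such that the following holds with probability at least $1-e^{-RL}$: $d(u)\le CL$, and if $|F_u|\le nL^{-1/4}$ then $u$ has at most $CL/\log L$ neighbors in $F_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix the node and five others. Ignore the edges among these six. The five margins become independent and change by at most $5$. Lemma \ref{lem:bin}(a) and a union bound give the estimate $(np)^5(Ce^{-IL/2})^5=o(\varphi^2)$.

(b) Condition on the edges leaving $F$. Except with probability $e^{-\omega(L)}$, there are at most $L^2$ of them. An endpoint can be weak only if its margin without $F$ is at most $IL/(2\theta)+2$, and that margin is independent of the conditioning. So the conditional probability is at most $p+CL^2e^{-IL/2}=o(1)$.

(c) The degree bound is Chernoff's inequality. Given $F_u$ of the stated size, $u$ has at least $j$ neighbors in it with probability at most $(eaL^{3/4}/j)^j$. For $j=\lceil CL/\log L\rceil$ this is at most $e^{-CL/5}$.
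\end{proof}

\subsection{Traps and localization}
This subsection and the next concern the simple walk. Put $N=D^{-1/2}AD^{-1/2}$, with the convention $0^{-1/2}=0$. On sets $F$ of non-isolated nodes, $N_F$ is similar to $(D^{-1}A)_F$. The next lemma is a Faber--Krahn inequality of the kind proved in \cite{KU}. We include its short proof.

\begin{lemma}\label{lem:FK}
If a set $F$ of $j$ nodes induces a tree and some edge leaves $F$, then $\norm{N_F}\le\cos(\pi/2j)$. Equality holds if $F$ is a path and the only edge leaving it is at one end.
\end{lemma}

\begin{proof}
For the path, $l\mapsto\sin(\pi l/2j)$, $1\le l\le j$, is a positive eigenvector of $(D^{-1}A)_F$ with eigenvalue $\cos(\pi/2j)$.

In general, deleting outgoing edges increases the entries of $N_F$. So assume there is exactly one, with outer endpoint $o$. We obtain a tree with $j$ edges rooted at $o$, and
\[
1-\norm{N_F}=\min_{f\ne0,\ f(o)=0}\frac{\sum_{xy}(f(x)-f(y))^2}{\sum_{xy}(f(x)^2+f(y)^2)},
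\]
where the sums run over the edges. Let $g_1\ge\dots\ge g_j$ be the values $|f(x)-f(y)|$ for a minimizer. On the path $0,1,\dots,j$ put $f^*(l)=g_1+\dots+g_l$. This function has the same numerator.

List the edges of the tree by depth. The endpoints of the $l$th edge have depths at most $l-1$ and $l$, so $|f|$ is at most $f^*(l-1)$ and $f^*(l)$ there. Thus the denominator for $f^*$ is at least as large, and $1-\norm{N_F}\ge1-\cos(\pi/2j)$.
\end{proof}

\begin{lemma}\label{lem:loc}
Let $L=O(\log n)$. There is $\zeta\asymp nL^ke^{-kcL}$ such that, with probability at least $(1-o(1))\zeta/(1+\zeta)$, both $r(\hs_M)$ and $r(\hs_B)$ are $1-o(1)$.
\end{lemma}

\begin{proof}
Call a node \emph{typical} if its number of neighbors in each of $\R_\pm,\U_\pm$ is within $L^{2/3}$ of its mean. A node is atypical with probability at most $e^{-L^{1/3}/C}$, even if the status of boundedly many of its potential edges is prescribed. Let $\B_j$ be the set of nodes within distance $j$ of an atypical node, and let $t=\lceil\log L\rceil$. Counting paths gives
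\[
\E|\B_t|\le n(CL)^te^{-L^{1/3}/C}=o(n/L).
\]

\emph{Finding a trap.} A \emph{tail} is a path $v_0,\dots,v_k$ in $\U_+$ such that no other edge meets $v_1,\dots,v_k$. A given tuple is a tail with probability $(1+o(1))p^ke^{-kcL}$. Let $\zeta$ be the expected number of tails. Call a tail \emph{good} if $|\B_t|\le n/L$ and its component has more than $n/2$ nodes. Let $Y$ count the good tails.

Condition on a tuple being a tail. The other $n-k$ nodes form an unconditioned block model. It contains an Erd\H{o}s--R\'enyi graph of diverging mean degree, so the component of $v_0$ has more than $n/2$ nodes with probability $1-o(1)$. The tail adds at most $(CL)^t=n^{o(1)}$ to our bound on $\E|\B_t|$. Hence $\E Y\sim\zeta$.

Two distinct good tails can meet only in a common initial node $v_0$, since otherwise their component is a path with at most $2k$ nodes. The two events then share only boundedly many prescribed non-edges. So $\E Y^2\le\zeta+(1+o(1))\zeta^2$, and
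\[
\Pb(Y>0)\ge\frac{(\E Y)^2}{\E Y^2}\ge(1-o(1))\frac{\zeta}{1+\zeta}.
\]

\emph{Localization.} Suppose $Y>0$, and fix $i$. By Lemma \ref{lem:FK}, the Perron eigenvalue $\lambda$ of $P_{\V_i}$ is at least $\cos(\pi/2k)>\bl$. By \eqref{eq:mf}, every typical $v\in\V_i$ has $(A\bh_i)(v)/d(v)=(\bl+o(1))\bh_i(v)$.

Put $\alpha_j=\sum_{v\notin\B_j}\mu_i(v)\bh_i(v)$. A node with a neighbor outside $\B_{j+1}$ lies outside $\B_j$, and in particular is typical. Therefore
\[
\lambda\alpha_{j+1}=\sum_v\mu_i(v)\sum_{x\notin\B_{j+1}}P(v,x)\bh_i(x)\le(\bl+o(1))\alpha_j ,
\]
uniformly in $j$. Since $\alpha_0\le\rho$, $t\to\infty$ and $\bh_i\ge1$ on $\V_i$, we get $\mu_i(\V\setminus\B_t)=o(1)$.

As $Z=O(nL)$, it follows that $Z\mu_\pm(u)=o(L)$ for all but $o(n)$ nodes. A typical node has $\sigma(u)(A\ell)(u)\sim\delta(a-b)L/2$. So $\sigma(u)M(u)<0$ for all but $o(n)$ nodes of $\U$. In particular $m+o(n)$ scores are positive, and $\hs_B$ differs from $\hs_M$ at only $o(n)$ nodes.
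\end{proof}

\subsection{Normalized matrix bounds}\label{sec:matrix}
Here $L=\log n$ and $\beta<\bl$. We use Theorem 5.2 of Lei and Rinaldo \cite{LR}: if the edges are independent with probabilities at most $a\log n/n$, then for each $R$ there is $C$ such that $\norm{A-\E A}\le C\sqrt{\log n}$ with probability at least $1-n^{-R}$.

Fix $\eps\in(0,c)$ and a small $\eta\in(0,c/4)$. Call $v$ \emph{sparse} if $d(v)<2\eta L$. Let $\mathcal G$ be the event that
\begin{enumerate}
\item[(G1)] $\norm{A-\bar A}\le C\sqrt L$ and $\max_v d(v)\le CL$;
\item[(G2)] no connected set of at most $k+1$ nodes contains $k$ sparse nodes;
\item[(G3)] no cycle of length less than $k$ consists of sparse nodes.
\end{enumerate}
For a bounded set of nodes, the numbers of neighbors that they have outside the set are independent. By Chernoff's inequality, each is below $2\eta L$ with probability at most $n^{-c+\eps/2k}$, provided $\eta$ is small enough. The expected number of trees on $j$ nodes is $O(nL^{j-1})$, and that of $j$-cycles is $O(L^j)$. Union bounds therefore give
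\begin{equation}\label{eq:G}
\Pb(\mathcal G^c)\le n^{1-kc+\eps}+o(n^{-2c}).
\end{equation}

Let $A'$ be either $A$, or $A$ with all edges at one node $u$ deleted. Define $d'$ and $N'$ from $A'$. Call $v$ \emph{light} if $d'(v)<\eta L$, and let $\Hv$ be the set of the remaining nodes. A \emph{cluster} is a component of the graph that $A'$ induces on the light nodes. A \emph{trap} is a cluster $F$ with $\norm{N'_F}>\beta$.

Fix $i$, write $\bh=\bh_i$, and let $\Omega'$ be $\V_i$ with the traps removed. Let $y'\ge0$ be a top eigenvector of $N'_{\Omega'}$ with $\norm{y'}_2=\|\bh\|_2$, chosen as a function of $A'$.

\begin{lemma}\label{lem:gap}
On $\mathcal G$, for every such $A'$, the top eigenvalue of $N'_{\Omega'}$ is $\bl+O(L^{-1/2})$ and all its other eigenvalues are at most $\bl-1/C$. Moreover,
\[
\|y'-\bh\|_2\le C\sqrt{n/L},\qquad \norm{d'-cL\one}_2\le C\sqrt{nL}.
\]
\end{lemma}

\begin{proof}
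Since $\norm{A-A'}\le\max_v\sqrt{d(v)}$, we have $\|A'-\bar A\|\le C\sqrt L$. Applying this to $\one$ gives the bound on $d'$.

Let $\bar N=\bar A/(cL)$, and let $\Gamma$ be diagonal with entries $\sqrt{cL/d'(v)}$ on $\Hv$ and zero elsewhere. Then $N'_\Hv=\Gamma A'\Gamma/(cL)$ and $\norm\Gamma\le C$. For every $v$ we have $|\Gamma(v,v)-1|\le C|d'(v)-cL|/L$. The entries of $\bar N$ are $O(1/n)$, so $(\Gamma-\mathrm{Id})\bar N$ has Frobenius norm $O(L^{-1/2})$. Hence
\[
\|N'_\Hv-\bar N\|\le\frac{\|\Gamma(A'-\bar A)\Gamma\|}{cL}+\|\Gamma\bar N\Gamma-\bar N\|\le CL^{-1/2}.
\]
The matrix $\bar N_{\V_i}$ has Perron eigenpair $(\bl,\bh)$ by \eqref{eq:mf}, and its nonzero eigenvalues do not depend on $n$. Weyl's inequality and the Davis--Kahan theorem give the claims for $N'_{\Hv\cap\V_i}$.

Every non-isolated light node is sparse. So by (G2) each node has fewer than $k$ light neighbors in $A'$. For $f$ supported on $\Hv$, Cauchy--Schwarz gives
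\[
\sum_{x\notin\Hv}(N'f)(x)^2\le\sum_{x\notin\Hv}\sum_{v\in\Hv}A'(x,v)\frac{f(v)^2}{d'(v)}\le\frac{k}{\eta L}\norm f_2^2 .
\]
Thus $N'_{\Omega'}$ is within $CL^{-1/2}$ of the direct sum of $N'_{\Hv\cap\V_i}$ and $N'_{\Omega'\setminus\Hv}$. The second summand has norm at most $\beta<\bl$, because the traps were removed. A second application of Weyl and Davis--Kahan finishes the proof.
\end{proof}

\subsection{Entrywise bounds}
By \eqref{eq:mf}, a node $u\in\U$ is not off, for $C_0$ large enough, if
\begin{equation}\label{eq:entry}
Z\mu_i(u)=(A\bh_i)(u)+\nu+O(L/\log L)\qquad\text{for }i\in\{+,-\}.
\end{equation}
We prove this for both walks by leaving out one node, following \cite{AFWZ,DLS,FN}. We fix $i$ and drop it from $\bh_i$.

\begin{lemma}\label{lem:simple}
Consider the simple walk with $L=\log n$ and nonresonant $\delta$. For each $\eps>0$ there is $C_0$ such that, with probability at least $1-n^{1-kc+\eps}-n^{-2c}$, no node is off.
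\end{lemma}

\begin{proof}
Work on $\mathcal G$, and let $(\lambda,y)$ be the top eigenpair in Lemma \ref{lem:gap} for $A'=A$.

\emph{Identifying the QSD.} By (G2) and (G3), every cluster of $A$ is a tree with fewer than $k$ nodes. By Lemma \ref{lem:FK}, each trap of $A$ is then a whole component of the graph. As $\lambda$ is simple, $y$ is supported on one component. As $y$ is close to $\bh$, this component has at least $|\V_i|-O(n/L)>n/2$ nodes. It is therefore the largest component, and it contains no trap.

Put $h=\sqrt{cL}\,D^{-1/2}y$ and $H=1+\norm h_\infty$. Then
\begin{equation}\label{eq:eig}
Ah=\lambda Dh\ \text{ on }\V_i,\qquad
\mu_i(u)=\frac{(Ah)(u)}{\sum_{v\in\V_i}(Ah)(v)}\quad(u\in\V_i).
\end{equation}

\emph{Leaving out a node.} Fix $u\in\V$, and obtain $A'$ by deleting the edges at $u$. Let $f=(d'/cL)^{1/2}h$, entrywise. Then
\[
\norm{f-y}_2^2\le\frac1{cL}\sum_v(d(v)-d'(v))h(v)^2\le CH^2 .
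\]
For $v\in\V_i$ with $d'(v)\ge1$, equation \eqref{eq:eig} gives
\[
((N'-\lambda)f)(v)=\frac{A(u,v)(\lambda h(v)-h(u))}{\sqrt{cL\,d'(v)}},
\]
and the left side vanishes if $d'(v)=0$. So $(N'-\lambda)f$ has norm at most $CH$ on $\V_i$.

A trap of $A'$ that contains no neighbor of $u$ is also a trap of $A$, and $f$ vanishes on it. The other traps of $A'$ consist of sparse nodes, and together with $u$ they form a connected set in $A$. By (G2) they have fewer than $k$ nodes in total. Hence $f$ has norm at most $CH$ outside $\Omega'$.

Since $\norm{N'}\le1$, these three bounds give $\norm{(N'_{\Omega'}-\lambda)y}_2\le CH$. By the gap in Lemma \ref{lem:gap}, $y$ is within $CH$ of the line through $y'$. The two vectors are nonnegative and have equal norms, so $\norm{y-y'}_2\le CH$.

\emph{Summing over neighbors.} The set
\[
F_u=\{v:|y'(v)-\bh(v)|>L^{-1/4}\ \text{ or }\ |d'(v)-cL|>L^{3/4}\}
\]
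is a function of $A'$. On $\mathcal G$ it has at most $Cn/\sqrt L$ nodes, by Lemma \ref{lem:gap}. Apply Lemma \ref{lem:nbr}(c) with $R=2c+2$. Outside an event of probability $o(n^{-2c})$, every $u$ has at most $CL/\log L$ neighbors in $F_u$.

At most $C\sqrt L$ nodes have $|y-y'|>HL^{-1/4}$. Every other node outside $F_u$ has $|h-\bh|\le CHL^{-1/4}$, and all nodes have $|h-\bh|\le CH$. Therefore
\begin{equation}\label{eq:self}
\|A(h-\bh)\|_\infty\le CHL/\log L .
\end{equation}

\emph{Bounding $H$.} By \eqref{eq:eig} and \eqref{eq:self}, we have $h\le C+CH/\log L$ at nodes of degree at least $\eta L$. Let $F$ be the intersection of $\V_i$ with a cluster of $A$ in the largest component. By \eqref{eq:eig}, the entries of $(\lambda-P_F)h|_F$ are nonnegative and obey the same bound.

The matrix $P_F$ has size less than $k$, entries in $[0,1]$ and eigenvalues in $[-\beta,\beta]$. Since $\lambda-\beta\ge1/C$, Cramer's rule shows that $(\lambda-P_F)^{-1}$ has bounded entries. Thus $H\le C+CH/\log L$, which gives $H\le C$.

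Now \eqref{eq:self}, (G1) and \eqref{eq:mf} show that the denominator in \eqref{eq:eig} is $Z(1+O(1/\log L))$. The numerator is $(A\bh)(u)+O(L/\log L)$, which is $O(L)$. This proves \eqref{eq:entry}, with $\nu=0$. The probability bound follows from \eqref{eq:G}.
\end{proof}

For the restart walk, a maximum principle replaces the spectral gap. This is why no lower bound on the growth of $L$ is needed.

\begin{lemma}\label{lem:restart}
For the restart walk there is $C_0$ such that each $u\in\U$ is off with probability at most $Ce^{-5IL}$.
\end{lemma}

\begin{proof}
As in \cite{GV}, Bernstein's inequality and a union bound over the $4^n$ pairs of sign vectors show that, with probability at least $1-e^{-n}$,
\begin{equation}\label{eq:cut}
\|(A-\bar A)f\|_1\le Cn\sqrt L\,\norm f_\infty\qquad\text{for all }f.
\end{equation}
We work on this event. In particular $\norm{d-cL\one}_1$ and $\norm{w-\bar w\one}_1$ are $O(n\sqrt L)$.

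\emph{A maximum principle.} Let $W=\operatorname{diag}(w)$ and $\lambda\in[3/8,1]$, so that $\lambda w-d\ge w/8$. Suppose that $f$ is supported on a set $\Omega$, and that $(\lambda W-A)f=g$ on $\Omega$. Then $\lambda w|f|\le A|f|+|g|$ on $\Omega$. Evaluating at a maximum of $|f|$, or summing over $\Omega$, gives
\begin{equation}\label{eq:max}
\norm f_\infty\le8\max_\Omega\frac{|g|}{w},\qquad \norm{Wf}_1\le8\sum_\Omega|g| .
\end{equation}
So $(\lambda W-A)f=\nu$ on $\V_i$ has a unique solution $h_\lambda$ supported on $\V_i$, and $\norm{h_\lambda}_\infty\le8\nu/L\le C$.

The same holds with $(\bar w,\bar A)$ in place of $(W,A)$. Call that solution $\bh_\lambda$. By \eqref{eq:mf}, $\bh_{\bl}=\bh$. The Neumann series shows that $\bh_\lambda\ge0$ and that $\lambda\|\bh_\lambda\|_1$ is nonincreasing in $\lambda$. On $\V_i$ we have
\[
(\lambda W-A)(h_\lambda-\bh_\lambda)=(A-\bar A)\bh_\lambda-\lambda(w-\bar w)\bh_\lambda .
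\]
So \eqref{eq:cut} and \eqref{eq:max} give
\begin{equation}\label{eq:l1}
\|W(h_\lambda-\bh_\lambda)\|_1\le Cn\sqrt L\qquad\text{for all }\lambda\in[3/8,1].
\end{equation}

\emph{The eigenvalue.} From now on $\lambda$ is the Perron eigenvalue of $P_{\V_i}$. The walk jumps with probability at least $3/4$, and $|\V_i|\ge n/2$, so $\lambda\in[3/8,1]$. Let $h$ be the multiple of $\mu_i/w$ with $\sum_v(w(v)-d(v))h(v)=n\nu$. The equation $\mu_iP_{\V_i}=\lambda\mu_i$ then reads $\lambda Wh=Ah+\nu$ on $\V_i$. Thus $h=h_\lambda$, and by \eqref{eq:l1},
\[
(\bar w-cL)\|\bh\|_1=n\nu=(\bar w-cL)\|\bh_\lambda\|_1+O(n\sqrt L).
\]
So $\|\bh_\lambda\|_1/\|\bh\|_1=1+O(L^{-1/2})$. By the monotonicity above, $\bl/\lambda$ lies between this ratio and $1$. Hence $\lambda=\bl+O(L^{-1/2})$. Using \eqref{eq:l1} once more,
\begin{equation}\label{eq:mu}
\mu_i(u)=\frac{(Ah)(u)+\nu}{\lambda\norm{Wh}_1},\qquad
\lambda\norm{Wh}_1=Z\,(1+O(L^{-1/2})).
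\end{equation}

\emph{Leaving out $u$.} Delete the edges at $u$ to obtain $A'$, $w'$ and $W'$. Let $h'$ be supported on $\V_i$ and solve $(\bl W'-A')h'=\nu$ there. It is independent of the edges at $u$. For $v\in\V_i\setminus\{u\}$,
\[
((\bl W'-A')(h-h'))(v)=(\bl-\lambda)w'(v)h(v)+A(u,v)(h(u)-4\lambda h(v)).
\]
Since $u$ is isolated in $A'$, we may apply \eqref{eq:max} for $A'$ with $\Omega=\V_i\setminus\{u\}$. This gives $|h-h'|\le CL^{-1/2}$ away from $u$.

The matrix $A'$ also satisfies \eqref{eq:cut}, with a larger constant. So \eqref{eq:l1} for $A'$ gives $\|h'-\bh\|_1\le Cn/\sqrt L$. Hence $F_u=\{v:|h'(v)-\bh(v)|>L^{-1/8}\}$ has at most $nL^{-1/4}$ nodes. By Lemma \ref{lem:nbr}(c), except with probability $e^{-5IL}$, we have $d(u)\le CL$ and
\[
|(A(h-\bh))(u)|\le CL^{7/8}+CL/\log L .
\]
Together with \eqref{eq:mu}, this proves \eqref{eq:entry}.
\end{proof}

\subsection{From entrywise bounds to error rates}

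\begin{lemma}\label{lem:rate}
For either walk and any fixed $C_0$,
\begin{gather*}
e^{-IL-o(L)}-p_{\rm off}\le\E\, r(\hs_M)\le e^{-IL+o(L)}+p_{\rm off},\\
\E\, r(\hs_B)\le e^{o(L)}\min\{e^{-IL},ne^{-2IL}\}+2p_{\rm off}.
\end{gather*}
\end{lemma}

\begin{proof}
At a node that is not off, $\hs_M$ is right if $X(u)>\Delta$ and wrong if $X(u)<-\Delta$. Since $\Delta=o(L)$, the first line follows from Lemma \ref{lem:bin}(a) and (b).

On average, at most $2mp_{\rm off}$ error pairs of $\hs_B$ contain an off node. Every other error pair has $X(u)+X(v)\le2\Delta$. These pairs are disjoint and each contains a node with $X\le\Delta$, so their expected number is at most $me^{-IL+o(L)}$. It is also at most $m^2e^{-2IL+o(L)}$, by Lemma \ref{lem:bin}(a) applied to the margins without the edge $uv$. Dividing by $m$ gives the second line.
\end{proof}

\section{Discussion}\label{sec:disc}

Two effects determine the error of a QSD method. Nodes with small margins limit every estimator, and under exact balance they matter only in pairs. Dangling paths limit only the simple walk, and restarts remove their influence. Corollary \ref{cor} gives the minimax error of the model in \cite{FN}, with its leading constant, for every $a>b>0$ and $\delta\in(0,1)$.

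Three questions are not settled here. Theorem \ref{th:simple}(a) omits the resonant values of $\delta$, where a dangling path and the bulk have the same limiting eigenvalue. In the window $\Lambda\asymp1$, that is, $IL=\log n-\frac12\log\log n+O(1)$, we determine the minimax error only up to a constant factor. At constant degree our bounds require the degree to be large. We have not tested the estimators numerically, and the restart weight $4d+L$ was chosen to simplify the proof.

\begin{thebibliography}{99}
\bibitem{ABH} E. Abbe, A. Bandeira and G. Hall, Exact recovery in the stochastic block model, \emph{IEEE Trans. Inform. Theory} 62 (2016).
\bibitem{AFWZ} E. Abbe, J. Fan, K. Wang and Y. Zhong, Entrywise eigenvector analysis of random matrices with low expected rank, \emph{Ann. Statist.} 48 (2020).
\bibitem{ACBL} A. Amini, A. Chen, P. Bickel and E. Levina, Pseudo-likelihood methods for community detection in large sparse networks, \emph{Ann. Statist.} 41 (2013).
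\bibitem{BDO} S. Banerjee, P. Deka and M. Olvera-Cravioto, PageRank Nibble on the sparse directed stochastic block model, arXiv:2303.06699.
\bibitem{DLS} S. Deng, S. Ling and T. Strohmer, Strong consistency, graph Laplacians, and the stochastic block model, \emph{J. Mach. Learn. Res.} 22 (2021).
\bibitem{FN} N. Fraiman and M. Nisenzon, Semisupervised community detection via quasi-stationary distributions, arXiv:2412.09793.
\bibitem{GMZZ} C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou, Achieving optimal misclassification proportion in stochastic block models, \emph{J. Mach. Learn. Res.} 18 (2017).
\bibitem{GV} O. Gu\'edon and R. Vershynin, Community detection in sparse networks via Grothendieck's inequality, \emph{Probab. Theory Related Fields} 165 (2016).
\bibitem{HLL} P. Holland, K. Laskey and S. Leinhardt, Stochastic blockmodels: first steps, \emph{Social Networks} 5 (1983).
\bibitem{KU} A. Katsuda and H. Urakawa, The Faber--Krahn type isoperimetric inequalities for a graph, \emph{Tohoku Math. J.} 51 (1999).
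\bibitem{LR} J. Lei and A. Rinaldo, Consistency of spectral clustering in stochastic block models, \emph{Ann. Statist.} 43 (2015).
\bibitem{LWY} B. Liu, J. Wang and M.-C. Yue, Optimal community recovery by spectrally initialized variational EM in general stochastic block models, arXiv:2610.04376.
\bibitem{MNS} E. Mossel, J. Neeman and A. Sly, Consistency thresholds for the planted bisection model, arXiv:1407.1591.
\bibitem{MX} E. Mossel and J. Xu, Local algorithms for block models with side information, \emph{Proc. ITCS} (2016).
\bibitem{WLZS} P. Wang, H. Liu, Z. Zhou and A. M.-C. So, Optimal non-convex exact recovery in stochastic block model via projected power method, arXiv:2106.05644.
\bibitem{Zhang} A. Y. Zhang, Fundamental limits of spectral clustering in stochastic block models, arXiv:2301.09289.
\bibitem{ZZ} A. Y. Zhang and H. H. Zhou, Minimax rates of community detection in stochastic block models, \emph{Ann. Statist.} 44 (2016).
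\bibitem{ZR} Y. Zhang and K. Rohe, Understanding regularized spectral clustering via graph conductance, \emph{Proc. NeurIPS} (2018).
\bibitem{ZSH} F. Zhao, J. Sima and S.-L. Huang, On the optimal error rate of stochastic block model with symmetric side information, \emph{Proc. IEEE Information Theory Workshop} (2021).
\bibitem{Zhou} Z. Zhou, Rate-optimal spectral likelihood-ratio clustering in stochastic block models, arXiv:2610.40531.
\bibitem{ZL} Z. Zhou and P. Li, Rate optimal Chernoff bound and application to community detection in the stochastic block models, \emph{Electron. J. Stat.} 14 (2020).
\end{thebibliography}

\end{document}
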